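# On the Indistinguishability of Models with Missing Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two graphical models can give different accounts of why data are missing and still generate exactly the same distributions of incomplete records. We determine when this happens. For Markovian missingness graphs over finite variables, we give a necessary and sufficient graphical condition for statistical indistinguishability. The condition can be checked in polynomial time, does not depend on the state spaces, and allows variables to cause their own missingness. It is the counterpart, for missing data, of the equivalence theorem of Verma and Pearl. As a consequence, we determine exactly when an edge from a variable to its own missingness mechanism can be detected. We also show that, unlike with complete data, arbitrarily many variables may be needed to tell two graphs apart.

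## 1 Introduction

Inference from incomplete data rests on a model of the missingness process, and such models are now commonly drawn as m-graphs (Mohan et al., 2013). The graph determines which quantities can be recovered and how. An analyst with two candidate graphs therefore needs to know whether any dataset could decide between them. For complete data, Verma & Pearl (1990) answered this question: two DAGs are indistinguishable exactly when they have the same adjacencies and v-structures.

Mohan & Pearl (2014) showed that this answer fails under missingness. They exhibited indistinguishable m-graphs that disagree about recoverability. They also gave sufficient conditions for testing a conditional independence and for detecting an edge $X\to R_X$. Nabi & Bhattacharya (2023) found further testable constraints in three families of models.

Much is known about models that impose no constraint at all. The permutation model of Robins (1997) is one. Saki & Faghihi (2026) proved that, for finite tables, it is the only such graphical model that identifies the distribution of the substantive variables. Among constrained models, Wang et al. (2026) select between two particular self-masking families, and Simas et al. (2026) develop tests for a given set of observable distributions. The structure learning methods of Gain & Shpitser (2018) and Tu et al. (2019) restrict the missingness process in advance. We know of no earlier criterion that compares two arbitrary m-graphs.

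We give such a criterion for all m-graphs without latent variables. Two graphs are indistinguishable exactly when they have the same adjacencies and v-structures, apart from those that concern a pair $\{X,R_X\}$ in which $X$ passes a certain reachability test.

Section 2 fixes notation and Section 3 states the criterion. Section 4 identifies the changes to a graph that data cannot reveal, which proves sufficiency. Section 5 constructs a refuting distribution in every other case. Section 6 draws consequences for self-masking and model sensitivity.

## 2 Preliminaries: m-graphs and Indistinguishability

Let $V$ be a finite set of *variables*, each with a fixed finite state space containing $0$ and $1$. Each partially observed variable $X\in V_m\subseteq V$ has a binary *mechanism* $R_X$. Its proxy $X^*$ equals $X$ when $R_X=0$ and is blank when $R_X=1$.

An *m-graph* is a DAG whose nodes are the variables and mechanisms, with no edge from a mechanism to a variable. There are no latent nodes. Proxies have no children and are not drawn. The edge $e_X: X\to R_X$ is the *self-edge* of $X$.

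The *manifest distribution* of a law on the nodes is the induced law of the fully observed variables, proxies and mechanisms.

**Definition 1 (Indistinguishability).** *$\mathcal M(G)$ is the set of manifest distributions of laws Markov to $G$. Two m-graphs $G,H$ on the same nodes are indistinguishable if $\mathcal M(G)=\mathcal M(H)$.*

The set $\mathcal M(G)$ is compact, and strictly positive laws generate a dense subset of it. So if $G$ and $H$ are distinguishable, a strictly positive law of one produces a manifest distribution at positive distance from all those of the other. A large sample from it then refutes the other graph.

We use three standard facts (Verma & Pearl, 1990; Pearl, 2009).

- DAGs with the same adjacencies and v-structures are *Markov equivalent*: they have the same Markov laws.
- Nonadjacent nodes $a,b$ are independent given $\mathrm{An}(a,b)$, the set of ancestors of $a$ or $b$ other than $a,b$. If they have no common child, they are also independent given all other nodes.
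- Nodes that are almost surely constant can be deleted without losing the Markov property.

**Example 1.** Let $Y$ be fully observed. The graph $X\leftarrow Y\to R_X$ fits every manifest distribution, so it is indistinguishable from the graph with $e_X$ added. Yet $P(X,Y)$ is recoverable only in the former (Mohan & Pearl, 2014).

## 3 A Graphical Criterion for Indistinguishability

**Definition 2 (Similarity).** *Two distinct nodes are **linked** if they are adjacent or form a pair $\{X,R_X\}$. A v-structure $a\to c\leftarrow b$ is **visible** if $a,b$ are unlinked. Two m-graphs are **similar** if they have the same linked pairs and visible v-structures. They **differ at** $X$ if exactly one contains $e_X$, or if neither does and the common children of $X$ and $R_X$ are not the same in both.*

Similar graphs that differ at no variable are Markov equivalent. Similar graphs also share every edge from a variable to a mechanism other than its own.

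**Definition 3 (Defects).** *A defect at $X\in V_m$ is any of the following.*

- ***D1:*** *an unlinked pair $(a,b)$ of nodes that are both linked to $X$ and are not both parents of $X$.*
- ***D2:*** *a pair $(a,c)$ such that $X\to c\leftarrow a$ is visible and $c\to R_X$.*
- ***D3:*** *a triple $(a,c,b)$ such that $X\to c\leftarrow a$ is visible, $R_X\to c$, and $b$ is a common child of $X$ and $c$ that is not adjacent to $a$.*
- ***D4:*** *a parent $a$ of $R_X$ that is unlinked to $X$.*

Informally, a defect is a place where a wrong imputation of $X$ can be noticed. A wrong imputation of $X$ can also cause a wrong imputation of another variable and be noticed there.

**Definition 4 (Leaks).** *A variable $Y\in V_m$ is a **partner** of $X$ if it is adjacent to $X$, $X\to R_Y$, and $e_Y$ is absent. A **route** is a sequence $X_0,\dots,X_m$ of distinct members of $V_m$, each a partner of its predecessor. For $i<m$, $X_i$ is **masked** if $R_{X_i}\to R_{X_{i+1}}$.*

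*A **leak from $X_0$** is a route together with a defect at $X_m$ that contains no masked variable, where D4 is allowed only if $m\ge1$. A variable is **tight** if there is no leak from it. It is **sealed** if it is tight and has no D4.*

**Theorem 1.** *Two m-graphs are indistinguishable if and only if they are similar and every variable at which they differ is tight in both.*

The proof occupies the rest of this section and Sections 4 and 5.

**Example 2.** Take the edges $X\to Y$, $Y\to R_X$ and $X\to R_Y$. Add an isolated variable $W$ whose mechanism has parents $Y,R_X,R_Y$, and join $R_X$ to $R_Y$. There is no defect at $X$. Its partner $Y$ has the single defect $(X,R_W)$. If $R_X\to R_Y$, then $X$ is masked and adding $e_X$ is undetectable. If $R_Y\to R_X$, there is a leak and adding $e_X$ is detectable.

**Example 3.** Let $A,B$ be nonadjacent, with $A\to R_B$, $B\to R_A$ and an edge between $R_A$ and $R_B$. The two orientations of this edge give different v-structures, but $A$ and $B$ are tight in both. The two graphs are indistinguishable, although adding either self-edge would be detectable.

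### 3.1 Comparing leaks in two graphs

We often use the following consequence of Definition 3. If $X$ has no D1, a mechanism linked to $X$ is linked to every other node linked to $X$.

The next two lemmas assume:

> $(*)$ $G$ and $H$ are similar, $\Delta\subseteq V_m$ contains every variable at which they differ, and no member of $\Delta$ has a D1 or D2 in either graph.

**Lemma 1.** *Assume $(*)$. Suppose the graphs differ at $X$, and $a$ is a parent of $R_X$ in both that is unlinked to $X$. Then $a$ is a variable at which they differ, and $a$ and $X$ have the same neighbors in $V$.*

*Proof.* If one graph contained $e_X$, the visible v-structure $X\to R_X\leftarrow a$ would put it in both. So neither does, and $X$ has a child $c$ with, say, $R_X\to c$ in $G$ and $c\to R_X$ in $H$.

Since $a\to R_X\leftarrow c$ occurs only in $H$, the nodes $a,c$ are linked. If they were adjacent in $G$, acyclicity would give $a\to c$, and $(a,c)$ would be a D2 at $X$ in $H$. Hence $c=R_a$ and $e_a$ is absent from $G$. The node $R_X$ is a common child of $a$ and $R_a$ only in $H$, so the graphs differ at $a$.

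A neighbor $Z\in V$ of $X$ is a parent of $R_X$, as $X$ has no D1. If $Z$ were unlinked to $a$, then $(Z,R_X)$ would be a D2 at $a$ in $G$. The roles of $X$ and $a$ are symmetric. □

**Lemma 2.** *Assume $(*)$. Among the leaks from members of $\Delta$ in either graph, take a shortest one, with route $X_0,\dots,X_m$. Then the graphs do not differ at $X_1,\dots,X_m$, and the leak belongs to both graphs, with the same masked variables. For $i<m$, every defect at $X_i$ contains an earlier masked variable, except possibly a D4 at $X_0$.*

*Proof.* Say the leak is in $G$, and write $R_i=R_{X_i}$. The last assertion holds in $G$ by minimality, and it will hold in $H$ once the route is known to be shared.

For $i\ge1$, the tail starting at $X_i$ is a shorter leak, so $X_i\notin\Delta$. The only exception arises when $i=m$ and the defect is a D4, say $a$. There are then two possibilities.

- If $a$ is linked to $X_{m-1}$, then $a$ and $X_m$ are both parents of $X_{m-1}$, since they do not form a D1 there. So $(a,X_{m-1})$ is a D2 at $X_m$, and $X_m\notin\Delta$.
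- Otherwise $X_{m-1}\to R_m\leftarrow a$ is visible and hence shared. As $X_{m-1}$ is adjacent to $X_m$ but not to $a$, Lemma 1 shows that the graphs do not differ at $X_m$.

In both cases $a\to R_m$ is shared.

Thus, for $i\ge1$, $e_{X_i}$ is absent from both graphs, and every edge between $R_i$ and a child of $X_i$ has the same direction in both. The absence of D1 at $X_{i-1}$ makes $R_{i-1}$ such a child. So the route and its masked variables are shared.

It follows that a final D1, D2 or D4 is shared. Consider a D3 $(a,c,b)$. The edge $R_m\to c$ is shared, by the previous paragraph if $m\ge1$ and by the absence of D2 if $m=0$. If $a,b$ are unlinked, similarity gives $c\to b$ in $H$. Otherwise $b=R_a$, and $(X_m,c)$ is a D2 at $a$ in $G$. Then $a\notin\Delta$, so $H$ lacks $e_a$ and contains $c\to b$. □

## 4 Impediments to Distinguishability

Two changes to an m-graph leave $\mathcal M$ intact while altering its Markov laws. The proofs combine arc reversal (Shachter, 1986) with the sequential imputation underlying the model of Robins (1997).

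If $Y$ has no D2 or D4, inspection of Definition 3 shows that inserting or deleting $e_Y$ changes no defect at any variable. It only removes or restores route steps into $Y$. Hence $Y$ is sealed in $G+e_Y$ exactly when it is sealed in $G-e_Y$. Moreover, inserting the self-edge of a sealed variable keeps all sealed variables sealed.

### 4.1 Undetectable self-edges

**Theorem 2.** *If $X$ is sealed in $G$, then $\mathcal M(G+e_X)=\mathcal M(G-e_X)$.*

*Proof.* Write $G^\pm=G\pm e_X$. Only $\mathcal M(G^+)\subseteq\mathcal M(G^-)$ needs proof. Let $\Sigma$ be the set of endpoints of routes from $X$, including $X$. For every such route, each defect at its endpoint contains a masked variable of the route.

*Step 1: Structure of $\Sigma$.* All members of $\Sigma$ have the same closed neighborhood in $V$. To see this, suppose it holds along a route ending at $Y$, and extend the route by $Y'$. Then $Y'$ is adjacent to the whole route, and $Y'\to R_Y$ by the absence of D1. For a variable $Z$ off the extended route, the absence of D1 and D4 gives

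$$Z\text{ adjacent to }Y\ \Rightarrow\ Z\to R_{Y'}\ \Rightarrow\ Z\text{ adjacent to }Y'\ \Rightarrow\ Z\to R_Y\ \Rightarrow\ Z\text{ adjacent to }Y.$$

Write the common closed neighborhood as the disjoint union $\Sigma\cup\Pi$.

Let $F(Y)$ be the set of mechanisms linked to $Y$. Of two members $Y,Y'$ of $\Sigma$, one, say $Y$, is reached by a route avoiding the other. The absence of D1 then gives $F(Y)\subseteq F(Y')$. So the union $F$ of these sets is one of them, and is a clique. Every member of $\Pi$ is linked to all of $F$. It is in fact a parent of all of $F$, since a missing self-edge would put it in $\Sigma$.

No $Y\in\Sigma$ has a v-structure $Y\to c\leftarrow a$ within $V$, because $c$ would lie in $\Pi$ and $(a,c)$ would be a D2 disjoint from $\Sigma$. Nonadjacent members of $\Pi$ are parents of every member of $\Sigma$, by the absence of D1. We may therefore direct all edges between $\Pi$ and $\Sigma$ into $\Sigma$. This creates no cycle and changes no v-structure or defect. Now all children of $\Sigma$ lie in $\Sigma\cup F$.

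*Step 2: Reduction to blocks.* A *block* is a DAG on disjoint sets $\Sigma,F,E$ in which:

- $\Sigma$ is a clique of variables, $F$ is a clique of binary nodes, and $E$ has no internal edges;
- every edge between different sets points into $F$;
- every partially observed variable lies in $\Sigma$ and has its mechanism in $F$.

Definitions 1–4 apply to blocks unchanged.

Let $E$ consist of the parents of $F$ outside $\Pi\cup\Sigma\cup F$. Keep the nodes $\Sigma\cup F\cup E$, delete all edges into $E$, and regard $E$ as fully observed. This gives a block in which $X$ is sealed.

It suffices to prove the theorem for blocks. Indeed, for each value of $\Pi$, apply the block version to the conditional distributions at $\Sigma\cup F$, with $E$ uniform. The product of these conditionals, summed over the missing values of $\Sigma$, is then preserved for every value of $E$. No other conditional of $G$ involves $\Sigma$.

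*Step 3: Blocks.* We use induction on $|\Sigma|$ and then on the position of $R_X$ in $F$.

Suppose $X$ has a partner $Y$ with $R_Y\to R_X$. Then $Y$ is sealed in both $G^\pm$. For an offending route from $Y$ either passes through $X$, in which case we take its tail, or can be prefixed by the unmasked variable $X$. By induction we may insert $e_Y$ in both graphs without changing their manifest models. Repeating this, we may assume that $R_X\to R_Y$ for every partner $Y$ of $X$.

Let $F_0$ consist of $R_X$ and its predecessors in $F$. Its nodes are linked to $X$ (no D4), and hence to all of $\Sigma$ (no D1). By our assumption, they are children of all of $\Sigma$ in $G^+$. They have no parent in $E$ (no D2 or D4). Thus $G^+$ allows any law on $\Sigma\cup F_0$, while $G^-$ requires only that $X$ and $R_X$ be independent given the rest of $\Sigma\cup F_0$.

Let $c_1,\dots,c_k$ be the children of $X$ after $R_X$, in order. Each is linked to all of $\Sigma$. Their sets of parents in $E$ increase with the index (no D3).

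Take $P$ Markov to $G^+$, and fix a value $f$ of $F_0$ with $R_X=1$ and $P(f)>0$. For a value $w$ of $\Sigma\setminus X$, put

$$s_i=\sum_x P(x\mid w,f)\prod_{l\le i}P(c_l\mid \mathrm{pa}(c_l)).\tag{1}$$

The ratio $s_i/s_{i-1}$, defined arbitrarily when $s_{i-1}=0$, is a conditional distribution for $c_i$. It depends only on $w$, on earlier nodes of $F$, and on the parents of $c_i$ in $E$. So, given $f$, summing out $X$ leaves a law Markov to the block $G'=G-X-F_0$ with self-edges added at the partners of $X$. Variables whose mechanisms lie in $F_0$ count as fully observed in $G'$.

Each partner of $X$ is sealed in $G'$, since an offending route could be prefixed by $X$. By induction we can delete the added self-edges one at a time. This yields a law $P_f$ Markov to $G'$ with the same manifest distribution.

Now retain the law of $F_0$, and retain everything conditional on those $f$ with $R_X=0$. Conditional on $f$ with $R_X=1$, use $P_f$ and draw $X$ from $P(x\mid w,f^\circ)$, where $f^\circ$ is $f$ with $R_X$ reset to $0$. If the conditioning event is null, draw $X$ arbitrarily. Every later node of $F$ is a child of all of $F_0$, so the resulting law is Markov to $G^-$. Its manifest distribution is that of $P$. □

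### 4.2 Undetectable reversals

**Theorem 3.** *Let $A,B\in V_m$ be nonadjacent in $G$, with*

$$\mathrm{pa}(R_A)=\Pi\cup\{B\},\qquad \mathrm{pa}(R_B)=\Pi\cup\{A,R_A\},\qquad A,B\notin\Pi.$$

*Obtain $G'$ by reversing $R_A\to R_B$. If $A$ and $B$ are tight in both graphs, then $\mathcal M(G)=\mathcal M(G')$.*

*Proof.* The absence of D2 in the two graphs shows that each member of $\Pi$ is linked to both $A$ and $B$, and is not their common child. So $\Pi\subseteq V$. By the absence of D1, $\Pi$ is the neighborhood in $V$ of both $A$ and $B$.

As in Step 1 above, we may direct all edges between $\Pi$ and $\{A,B\}$ out of $\Pi$. Any child of $A$ or $B$ other than $R_A,R_B$ is then a mechanism adjacent to both $R_A$ and $R_B$, and hence their common child.

We first modify a given law of $G$, keeping its manifest distribution. The modified law will factorize according to $G$ outside $(A,B,R_A,R_B)$ and will satisfy:

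1. the joint conditional of $(A,B,R_A,R_B)$ given $\Pi$ makes $A$ and $B$ independent given $R_A=R_B=0$;
2. every other conditional depends on $A,B$ only through $A^*,B^*$.

Suppose neither variable has a partner. The children of $A$ after $R_B$ form a clique, and each has all of $\Pi$ as parents. Their parent sets are nested, by the absence of D3. Also, $A$ and $B$ are independent given $\Pi,R_A,R_B$. So we can sum out $A$ where $R_A=1$, as in (1), without giving any node a new parent. We then do the same for $B$.

Suppose instead that $Y$ is a partner of, say, $A$. Every defect at $Y$ contains $A$. As $Y$ is adjacent to $B$, every mechanism linked to $Y$ is linked to $B$. Thus $Y$ is also a partner of $B$, and the symmetric statement holds. Conversely, a mechanism linked to $A$ or $B$ is linked to all of $\Pi$. So $A$, $B$ and all their partners are linked to the same clique $F$ of mechanisms.

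Let $\Sigma$ be the set of partners. The implications displayed in Step 1 show that each has closed neighborhood $\Pi\cup\{A,B\}$ in $V$. As there, we may direct all edges between $\Pi\setminus\Sigma$ and $\Sigma$ into $\Sigma$.

Fix a value of $\Pi\setminus\Sigma$ and a value $(r_A,r_B)\ne(0,0)$. Sum out the missing members of $\{A,B\}$ as in (1). This leaves a block with clique $F\setminus\{R_A,R_B\}$, in which every variable of the block's variable clique is a parent of every node of that clique. The external parent sets are nested (no D3 at $A$), and they are empty up to each $R_Y$ with $Y\in\Sigma$ (no D4 at $Y$). The block therefore has no defects, and Step 3 above removes the self-edges of $\Sigma$. Reassembling these laws with the unchanged part $(r_A,r_B)=(0,0)$ gives properties 1 and 2.

It remains to reproduce the law of $(A^*,B^*)$ in $G'$, for each value of $\Pi$. Make the following choices:

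- $R_B$ has its observed law.
- $B$ is independent of $(A,R_B)$ and has the law observed when $R_B=0$.
- $R_A$ has its observed law given $B^*$.
- Given $R_B$, the variable $A$ has the law observed given $R_B$ and $R_A=0$.

The complete cases match by property 1, and the other records match by construction. Hence $\mathcal M(G)\subseteq\mathcal M(G')$. The reverse inclusion is symmetric. □

### 4.3 Proof of sufficiency in Theorem 1

Let $G,H$ satisfy the criterion, and let $\Delta$ be the set of variables at which they differ.

Suppose $G'$ is similar to $G$, differs from it only within $\Delta$, and orients each edge between mechanisms as $G$ or $H$ does. A D1 or D2 in $G'$ would also occur in $G$ or $H$, so $(*)$ holds for $G,G',\Delta$. By Lemma 2, every member of $\Delta$ is tight in $G'$. Hence $(G',H)$ again satisfies the criterion. Each step below is of this kind.

If $e_X$ belongs to just one graph, similarity excludes a D4 at $X$ in that graph. Theorem 2 then lets us delete it. So we may assume that the self-edges agree.

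Suppose some edge between mechanisms has opposite directions in the two graphs. We select one as Chickering (1995) does. In a topological order of $G$, let $b$ be the first head of such an edge, and let $a$ be the last tail of such an edge into $b$.

A parent $z$ of $a$ in $G$ is also one in $H$, where $z\to a\leftarrow b$. By similarity, $z$ is linked to $b$. If it is adjacent to $b$, it is a parent of $b$ in $G$.

Likewise, a parent $z\ne a$ of $b$ in $G$ is linked to $a$. It is not a child of $a$, since our choices would then give the cycle $a\to z\to b\to a$ in $H$.

Write $a=R_A$ and $b=R_B$. Apart from $a$ itself, their parent sets therefore agree, except that $A$ may be a parent only of $b$, and $B$ may be a parent only of $a$. Let $\Gamma\subseteq\{A,B\}$ be the set of exceptions that occur. Then $\Gamma\subseteq\Delta$. Reversing $a\to b$ gives an acyclic graph $G'$ that is similar to $G$ and differs from it only within $\Gamma$.

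If $\Gamma=\{A,B\}$ and $A,B$ are nonadjacent, Theorem 3 gives $\mathcal M(G)=\mathcal M(G')$.

Otherwise every member of $\Gamma$ is sealed in both graphs. Indeed, a common parent of $a,b$ that was unlinked to it would give a D2 in $G$ or $H$. Insert the self-edges of $\Gamma$ in both graphs, using Theorem 2. The results are Markov equivalent, so again $\mathcal M(G)=\mathcal M(G')$.

Each reversal removes one disagreement. When none is left, the two graphs are Markov equivalent. □

## 5 Testability of All Other Differences

Throughout this section, $\mathcal M(G)=\mathcal M(H)$. We say that $Q$ *explains* a law $P$ if $Q$ is Markov to $H$ and has the manifest distribution of $P$.

**Lemma 3.** *$G$ and $H$ are similar.*

*Proof.* Suppose $a,b$ are adjacent in $G$ and unlinked in $H$. Let $a=b$ be a fair bit. Let any variable whose mechanism is $a$ or $b$ be uniform and independent, and set all other nodes to $0$.

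Under an explanation $Q$, the nodes $a,b$ have no nonconstant common child, so they are independent given the other nodes. For some value $w$ of the other nonconstant nodes, $Q(a=b=1,w)>0$. The complete cases give $Q(a=b=0,w)>0$ for every $w$. Hence $Q(a\ne b)>0$, contrary to the manifest distribution. So the linked pairs agree.

Next suppose $a\to c\leftarrow b$ is visible in $G$ but absent from $H$. Let $a,b$ be independent fair bits and let $c$ be their sum modulo 2. Let any other variable whose mechanism is $a$, $b$ or $c$ be uniform and independent, and set the rest to $0$.

A nonconstant common child of $a,b$ in $H$ would be a variable $Z$ with $c=R_Z$, and $a,b$ would be variables. That would force $a\to c\leftarrow b$ in $H$. So there is no such child, and the preceding argument applies on the event $c=0$. □

### 5.1 The shape of a shortest leak

Let $\Delta$ be the set of variables at which the graphs differ. Suppose, for a contradiction, that a member of $\Delta$ has a leak in one of them.

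If some member has a D1, take it as our leak. Failing that, take a D2 if there is one. Otherwise $(*)$ holds, and we take a shortest leak, which is shared by Lemma 2. Among the defects that complete its route to a leak, we prefer D4 and then D1.

Write the route as $X_0,\dots,X_m$, and put $S=\{X_0,\dots,X_m\}$, $R_i=R_{X_i}$ and $X=X_m$. Name the graphs so that $H$ lacks $e_{X_0}$ and one of the following holds.

- **Case I.** $G$ contains $e_{X_0}$.
- **Case II.** Some mechanism $C=R_U$ has $X_0\to C\leftarrow R_0$ in $G$ and $X_0\to C\to R_0$ in $H$.

In Case I, read $C$ as the constant $0$, and ignore $U$ and all graphical statements about $C$.

The *chain* consists of $R_0,\dots,R_m$ and $C$. An unmasked $X_i$ with $i<m$ is a *helper*. The other members of $S$, in route order, are $T_1,\dots,T_n=X$, with mechanisms $\rho_1,\dots,\rho_n$. A node outside $S$ and the chain is *outer*.

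**Lemma 4.** *If $m\ge1$, the following hold in both graphs.*

*(a) $S$ is a clique, $X_j\to R_i$ for $i<j$, and every $X_j$ is a parent of $C$. Also $U\notin S$.*

*(b) The helpers and chain nodes are pairwise linked.*

*(c) No two helpers are consecutive. A masked $X_i$ is not a parent of $R_j$ for $j\ge i+2$.*

*(d) $\rho_1\to\dots\to\rho_n$. If $X_0$ is a helper, then $\rho_1\to C$.*

*(e) If $X$ has no D4, a node unlinked to $X$ is unlinked to all of $S$ and is a parent of no chain node.*

*Proof.* We use the last assertion of Lemma 2 throughout. Together with Lemma 1 for $i=0$, it gives:

> $(\dagger)$ For $i<m$, if a mechanism or a later member of $S$ is a parent of $R_i$ in both graphs, it is linked to $X_i$.

(a) The absence of D1 gives $X_{i+1}\to R_i$. Let $j>i+1$ and suppose $X_j$ is adjacent to $X_{i+1}$. The absence of D1 at $X_{i+1}$ gives $X_j\to R_i$, and $(\dagger)$ makes $X_j$ adjacent to $X_i$. The first two claims follow by downward induction on $i$. If $C=R_j$, the graphs would differ at $X_j$. So $U\notin S$, and the absence of D1 at $X_0$ gives $X_j\to C$.

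(b) Every helper, $C$, and each of $R_0,\dots,R_j$ is linked or equal to $X_{j-1}$. Now use the absence of D1 at $X_{j-1}$, for $j=1,\dots,m$.

(c) If $X_i,X_{i+1}$ were helpers, (b) would give $X_i\to R_{i+2}\to R_i$. Omitting $X_{i+1}$ would shorten the leak without masking a new variable. An edge from a masked $X_i$ to $R_j$ with $j\ge i+2$ would also give such a shortcut.

(d) If $T_t,T_{t+1}$ are consecutive on the route, then $\rho_t\to\rho_{t+1}$ by definition. Otherwise this edge has the same direction in both graphs, as they do not differ at $T_{t+1}$. The direction $\rho_{t+1}\to\rho_t$ would contradict (c), by $(\dagger)$. If $X_0$ is a helper, then $\rho_1\to R_0\to C$ in $G$. So $\rho_1\to C$ in $G$, and hence in $H$, since the graphs do not differ at $T_1$.

(e) Let $a$ be unlinked to $X$. It is outer by (a). If it were linked to $X_i$ with $i<m$, the absence of D1 would make it a parent of $X_i$ and of $R_{i+1}$. The absence of D4 would then link it to $X_{i+1}$, and eventually to $X$.

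By hypothesis $a$ is not a parent of $R_m$. An edge from $a$ to another chain node forms a visible v-structure with $X$, so it is shared. An edge to $R_i$ with $i\ge1$ would be a D4. An edge to $R_0$ would make $a$ adjacent to $X$, by Lemma 1. An edge to $C$ would give a D2 at $X_0$ in $H$. □

### 5.2 A distribution that misleads $H$

We construct a law of $G$ in which $X$ is almost always zero and almost always missing. Every explanation will nevertheless have to give substantial probability to each value of $X$.

*Stage $t$* consists of $T_t$ and the helper immediately before it, if there is one. We call that helper $Y_t$ and its mechanism $\sigma_t$, so $\rho_t\to\sigma_t$.

Let $J$ be a set of outer variables, to be chosen later. The mechanisms, helpers and members of $J$ are *marked*. The *main value* of each $\rho_t$ is $1$, and that of every other marked node is $0$. A marked node *deviates* if it takes another value.

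Asymptotic notation refers to $\delta\to0$, with constants depending only on the graphs and state spaces. For $-1\le i\le m$, put $\varepsilon_i=\delta^{3^{m-i}}$. Introduce an auxiliary bit $X_{-1}=T_0$ and a constant $\rho_0=1$.

**The base law.** Draw a level $L$, equal to $i$ with probability $\varepsilon_i$ and to $\infty$ otherwise. Set $X_j=0$ for $j<L$. If $L$ is finite, set $X_L=1$ and make the later $X_j$ independent and uniform, except that $X_{L+1}=0$ if it is a helper.

Members of $J$ and outer mechanisms are $0$. Other outer variables are independent and uniform. The chain obeys these rules.

- If $\rho_{t-1}=0$, the mechanisms of stage $t$ are $0$.
- If $\rho_{t-1}=1$ and stage $t$ has no helper, then $\rho_t=0$ exactly when $T_{t-1}\ne0$.
- If $\rho_{t-1}=1$ and stage $t$ has helper $Y_t=X_i$, then $\rho_t=0$ surely when $Y_t\ne0$, and with probability $\varepsilon_i$ when $Y_t=0$. Further, $\sigma_t=1$ exactly when $\rho_t=0$ and $T_{t-1}=0$.

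In Case II, let $\tilde R$ be the value these rules prescribe for $R_0$. Draw the actual $R_0$ with a fresh coin, and let $C=1$ exactly when $R_0\ne\tilde R$.

- If stage 1 has no helper, $R_0=0$ with probability $\varepsilon_{-1}$. Then $P(C=1)\lesssim\varepsilon_{-1}$.
- If it has a helper, $R_0=0$ surely when $\rho_1=1$, and with probability $\delta$ when $\rho_1=0$. Then $P(C=1)\lesssim\delta\varepsilon_0$.

We also allow a base law to have an *escape* at one stage $t$.

- If the stage has a helper, let $\rho_t=1$ with probability $\sqrt\delta$ when $\rho_{t-1}=1$ and $Y_t\ne0$.
- If it has none and $t<n$, let $\rho_{t+1}=1$ with probability $\sqrt\delta$ when $\rho_{t-1}=1$ and $\rho_t=0$.

Only one node reads $T_0$, namely $R_0$ in Case I and $C$ in Case II. That node is a child of all of $S$. So, by Lemma 4, summing out $L$ and $T_0$ leaves a law Markov to $G$.

Under a base law, $P(X\ne0)\asymp\delta$. The event that $X\neq0$ and no marked node deviates also has probability $\asymp\delta$.

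For $T_t=X_j$, put $e_t=\varepsilon_{j-1}$. The one exception is that $e_1=\varepsilon_{-1}^2$ in Case II when stage 1 has no helper. Thus $e_{t-1}=o(e_t)$ and $e_n=o(1)$.

A *probe* is a helper, or $\rho_t$ for a stage without a helper, or $C$ when stage 1 has no helper.

**Lemma 5.** *For each probe $k$ there are a base law and a number $\pi_k>0$ such that:*

*(a) the event that $k$ deviates or is missing has probability $\lesssim\pi_k$, where for $k=\rho_1$ we also require $C=0$;*

*(b) the event that $X\ne0$ and only $k$ deviates has probability $\gtrsim\sqrt\delta\,\pi_k$.*

*Proof.* For $k=Y_t$ or $k=\rho_t$, take $\pi_k=e_t$ and use the escape at stage $t$, if one is defined. For $k=C$, take $\pi_k=\varepsilon_{-1}$ and no escape. Part (a) follows from the rules.

For (b), consider level $j-1$, where $T_t=X_j$, or level $-1$ when $k=C$. With probability bounded below, all later route variables are $0$ except that $X\ne0$. The escape, where present, costs a factor $\sqrt\delta$. For $k=\rho_1$ in Case II, the coin for $R_0$ costs the factor $\varepsilon_{-1}$ already included in $e_1$. The remaining marked nodes then take their main values with probability $1-o(1)$. □

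**Lemma 6.** *Let $P_0$ be a law with the following properties.*

*(i) On the event $J=0$, its probabilities lie between one half of those of a base law and those of that base law.*

*(ii) No member of $J$ other than $U$ is ever missing.*

*(iii) If stage 1 has a helper, the event $C=1$ implies $\rho_1=0$ and has probability $O(\delta e_1)$.*

*Then every explanation $Q$ of $P_0$ satisfies $Q(w,\text{ no marked node deviates})\gtrsim1$ for every value $w$ of the unmarked variables.*

*Proof.* Let $M_1$ be the event that all mechanisms that are parents of $\rho_1$ in $H$ equal $0$. Put

$$M_{t+1}=M_t\cap\{\rho_t=1\},\qquad O_t=M_t\cap\{\rho_t=0\}.$$

For values $v$ of $V$ with $J=0$, put $u_t(v)=Q(v,M_t)$ and $d_t(v)=Q(v,O_t)$. Then $u_{t+1}=u_t-d_t$.

The event $M_t$ implies $C=0$, and so makes $J$ observed, unless $t=1$ and stage 1 has a helper. In that case (iii) bounds the remainder. So $d_t\lesssim e_t$ for all $t$.

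Given $v$ and $M_t$, the mechanisms that are parents of $\rho_t$ are constant. As $H$ lacks $e_{T_t}$,

$$d_t(v)=u_t(v)\,g_t(v),\qquad\text{where $g_t$ does not depend on $T_t$.}$$

If stage $t$ has a helper, Lemma 4(c) shows that $g_t$ does not depend on $T_1,\dots,T_{t-1}$ either.

Let $\mathcal V_t$ be the set of values $v$ in which $J$ and the helpers of stages $1,\dots,t$ are $0$. Let $\sum^{<t}$ denote summation over $T_1,\dots,T_{t-1}$. We prove two claims on $\mathcal V_t$ by induction:

- $(\mathrm A_t)$: $\sum^{<t}d_t(v)\asymp e_t$.
- $(\mathrm B_t)$: changing $T_1,\dots,T_t$ changes $u_t(v)$ by at most a constant factor.

*Proof of $(\mathrm A_t)$.* Let $T_t=X_j$. If stage $t$ has no helper, the records produced at level $j-1$ give the lower bound directly.

If it has a helper, those records give the lower bound after a further summation over $Y_t$. It remains to show $d_t(v')=o(e_t)$ when $v'$ is obtained from $v\in\mathcal V_t$ by making $Y_t$ nonzero.

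On $O_t\cap\{C=0,J=0\}$, all mechanisms except $\sigma_t$ are constant. So the conditional probability $h$ of $\sigma_t=0$, given this event and $V$, does not depend on $Y_t$. Consider the records in which exactly $T_1,\dots,T_{t-1}$ are missing.

For $t=1$, the record of $v$ has positive probability and that of $v'$ has probability zero. Thus $h>0$ and $Q(v',O_1,C=0)=0$. Property (iii) finishes this case.

For $t\ge2$, level $j-2$ gives the record of $v$ probability $\gtrsim\varepsilon_{j-2}\varepsilon_{j-1}$. So $h\gtrsim\varepsilon_{j-2}\varepsilon_{j-1}$ at some value $\tau$ of $T_1,\dots,T_{t-1}$. The record of $v'$ arises only at levels below $j-2$, so it has probability $\lesssim\varepsilon_{j-2}^3$. Writing $v'_\tau$ for $v'$ with $\tau$ substituted, we obtain $d_t(v'_\tau)=o(e_t)$. Since $g_t(v')=g_t(v'_\tau)$, claim $(\mathrm B_{t-1})$ gives

$$d_t(v')\le g_t(v')\,u_{t-1}(v')\lesssim g_t(v'_\tau)\,u_{t-1}(v'_\tau)\le d_t(v'_\tau)+d_{t-1}(v'_\tau)=o(e_t).$$

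*Proof of $(\mathrm B_t)$.* For $t\ge2$, claims $(\mathrm A_t)$ and $(\mathrm B_{t-1})$ give $u_{t-1}\gtrsim e_t$ on $\mathcal V_t$. As $d_{t-1}=o(e_t)$, we have $u_t\asymp u_{t-1}$ there. Hence, for every $t$,

$$e_t\asymp u_t(v)\sum\nolimits^{<t}g_t(v).$$

The last sum does not depend on $T_1,\dots,T_t$, which proves $(\mathrm B_t)$.

Finally, level $\infty$ gives $\sum^{<n+1}u_{n+1}(v)\gtrsim1$ on $\mathcal V_n$. By $(\mathrm B_n)$ we have $u_n\gtrsim1$, and so $u_{n+1}=u_n-d_n\gtrsim1$. For $v\in\mathcal V_n$, no marked node deviates on $M_{n+1}$. □

### 5.3 Proof of necessity in Theorem 1

We now perturb a base law at the defect, taking $J$ to be the set of outer variables that are perturbed. For an outer node $k$, put $\eta_k=1/2$ if $k=U$ and $\eta_k=\eta$ otherwise.

Each perturbed law $P$ below is Markov to $G$. As $\eta\to0$, all perturbations vanish except those triggered by $U=1$, and the limit satisfies the hypotheses of Lemma 6. By compactness, explanations of $P$ converge along a subsequence to an explanation of the limit.

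Hence there is a constant $\kappa>0$ with the following property. For every small $\delta$, we can choose $\eta>0$ and an explanation $Q$ of $P$ such that

$$Q(w,\text{ no marked node deviates})\ge\kappa\quad\text{for all }w.\tag{2}$$

Let $A_k$ be the event that $k$ deviates. For $a,b$ nonadjacent in $H$, let $\Lambda_{ab}$ be the event that no marked node in $\mathrm{An}_H(a,b)$ deviates.

For every value $s$ of this ancestor set,

$$Q(A_a,A_b,s)\,Q(s)=Q(A_a,s)\,Q(A_b,s).$$

By (2), $Q(s)\ge\kappa$ whenever $s$ is consistent with $\Lambda_{ab}$. Summing gives

$$\kappa\,Q(A_a,A_b,\Lambda_{ab})\le Q(A_a,\Lambda_{ab})\,Q(A_b,\Lambda_{ab}).\tag{3}$$

Similarly, if $a$ is nonadjacent to $X$, then $Q(X\ne0\mid s)\ge\kappa$ on $\Lambda_{aX}$. Hence

$$Q(A_a,\,X\ne0)\ge\kappa\,Q(A_a,\Lambda_{aX}).\tag{4}$$

We violate one of these inequalities in each case. For (3) we use two perturbations.

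- A *direct copy* at an outer neighbor $k$ of $X$ sets $k=1$ with probability $\eta_k$ when $X\ne0$, and $k=0$ otherwise.
- An *indirect copy* at a visible $X\to c\leftarrow k$, with $c,k$ outer, makes $k$ an independent bit equal to $1$ with probability $\eta_k$. It sets $c=1$ when $k=1$ and $X=0$, and $c=0$ otherwise.

For either kind of copy, put $\pi_k=\eta_k\delta$. Then

$$Q(A_k)\lesssim\pi_k\ \ \text{(direct)},\qquad Q(A_k,\,c=0)\lesssim\pi_k\ \ \text{(indirect)}.\tag{5}$$

These bounds hold under $P$. They pass to $Q$ because the events are observed unless $k$ or $c$ is $U$ and $C=1$. That exception costs $O(\eta_k\delta)$, since $P(C=1)\lesssim\delta$. One further exception arises in Case 3 and is treated there.

**Case 1: a D1 $(a,b)$.** By Lemma 4(b), at least one endpoint, say $a$, is outer. If $b$ is neither outer nor a probe, it is a mechanism linked to a helper $Y_t$. Then $a$ is unlinked to $Y_t$, since $(a,b)$ is not a D1 at $Y_t$, and we replace $b$ by $Y_t$. Put a direct copy at each outer endpoint. If $b$ is a probe, use the base law of Lemma 5.

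To check the Markov property, note that every other member of $S\cup J$ is adjacent to $X$. The parents of $X$ in this set are pairwise adjacent. Indeed, two outer endpoints are not both parents, and a v-structure $X_i\to X\leftarrow k$ with $k$ outer would give a D2 at $X_i$. Given its predecessors, a later member of $J$ depends only on $X$, and a later member of $S$ depends only on earlier members of $S$.

The event that exactly $a$ and $b$ deviate is observed. Its probability is $\gtrsim\eta_a\eta_b\delta$ if $b$ is outer, and $\gtrsim\eta_a\sqrt\delta\,\pi_b$ if $b$ is a probe. So the left side of (3) is $\gtrsim\pi_a\pi_b/\sqrt\delta$.

The right side is $\lesssim\pi_a\pi_b$, by (5) and Lemma 5(a). For $b=\rho_1$ in Case II, we use here that $C$ is a parent of $b$ in $H$. This contradicts (3) for small $\delta$.

**Case 2: a D2 $(a,c)$ with $a$ not adjacent to $R_X$.** Similarity gives $c\to R_X$ in both graphs. Thus $a,c$ are outer, directly if $m=0$ and by Lemma 4(e) otherwise.

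If stage $n$ has no helper, put $b=\rho_n$. Otherwise put $b=Y_n$. In that case the absence of D1 at $X$ and at $Y_n$ makes $c$ adjacent to $Y_n$ and to $\sigma_n$. Since $c\to\rho_n\to\sigma_n$, we have $c\to\sigma_n$. The edge $Y_n\to c$ would then give a D2 at $Y_n$, so $c\to Y_n$.

Either way, $b$ is a probe unlinked to $a$, and $c$ is a parent of $b$ in $H$. So $\Lambda_{ab}$ implies $c=0$. Put an indirect copy at $a$. The estimates of Case 1 again contradict (3).

**Case 3: a D3 $(a,c,b)$.** The node $a$ is a parent of no chain node. For $m\ge1$ this is Lemma 4(e). For $m=0$ we need it only when $b=R_a$. In that case $a$ has a D2, so $a\notin\Delta$ and Lemma 1 excludes $a\to R_0$. The edge $a\to C$ would give a D2 at $X_0$.

Every chain node is an ancestor of $c$ in $H$. For the $\rho_t$ this follows from $\rho_n\to c$. Each $\sigma_t$ is adjacent to $c$, since they do not form a D1 at $X$. Suppose $c\to\sigma_t$ in $H$. Then $a$ is unlinked to $\sigma_t$, so similarity gives $c\to\sigma_t$ in $G$ too. By $(\dagger)$, $Y_t\to c$, and $(a,c)$ is a D2 at $Y_t$, which is impossible. Finally, $C\to R_0$ in $H$.

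So $a,c,b$ are outer. Put an indirect copy at $a$ and a direct copy at $b$. If $b\ne R_a$, the estimates of Case 1 contradict (3).

If $b=R_a$, then $a$ is missing when $b$ deviates, and we must account for its missing values. Modify the indirect copy so that $c=1$ also requires $\rho_n=1$. In $H$, the only nonconstant mechanism with parent $a$ is $c$, and $c$ vanishes when its parent $\rho_n$ does. So the probability of a complete record given $V$ does not depend on $a$.

Every value of $V\setminus a$ with all helpers zero occurs among the complete records, and there $a\ne0$ has conditional probability $\eta$. The same conditional probability therefore holds under $Q$, without conditioning on completeness.

Let $\Lambda$ be the observed event that no helper or chain node deviates. No chain node has $a$, $c$ or $b$ as a parent in $H$, so

$$Q(A_a,\Lambda)=\eta\,Q(\Lambda)=P(A_a,\Lambda).$$

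Subtracting the observed part with $b=0$ gives

$$Q(A_a,A_b,\Lambda)=P(A_a,A_b,\Lambda)\asymp\eta^2\delta.$$

Also $b=1$ implies $c=0$, and $\Lambda_{ab}$ coincides almost surely with $\Lambda\cap\{c=0\}$. Both factors on the right of (3) are thus $\lesssim\eta\delta$, a contradiction.

**Case 4: a D4 $a$, with $m\ge1$.** Make $a$ an independent bit equal to $1$ with probability $\eta_a$, and force $\rho_n=0$ when $a=1$.

Suppose stage $n$ has a helper. Then $a$ is linked to $Y_n$, since $(a,\rho_n)$ is not a D2 there. The absence of D1 at $Y_n$ gives $a\to Y_n\leftarrow X$ and $a\to\sigma_n$. In this situation we also force $\sigma_n=1$ when $a=1$, which preserves hypothesis (iii) of Lemma 6.

The set $\mathrm{An}_H(a,X)$ excludes $\rho_n$. If stage $n$ has a helper, it also excludes $Y_n$ and all mechanisms. So $Q(A_a,\Lambda_{aX})\gtrsim\eta_a$.

On the other hand, $X$ is observed when $a=1$, and $a$ is missing only if $a=U$ and $C=1$. So $Q(A_a,X\ne0)\lesssim\eta_a\delta$. This contradicts (4).

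**Case 5: a D2 $(a,c)$ with $a$ adjacent to $R_X$.** Here $a$ is also a D4, so our order of preference implies $m=0$.

Suppose first that there is a visible $X\to c'\leftarrow a$ for which the edge between $c'$ and $R_0$ has opposite directions in the two graphs. The graph with $c'\to R_0$ has $a\to R_0$. It lacks $e_X$, which would otherwise be shared. So we may call this graph $H$ and use Case II with $C=c'$.

- If $a\to R_0$ in $G$, make $a$ an independent bit equal to $1$ with probability $\eta_a$, and force $R_0=C=0$ when $a=1$.
- If $R_0\to a$ in $G$, let $a=1$ with probability $\eta$ when $R_0=0$, and $a=0$ otherwise.

Suppose there is no such $c'$. Then $c$ and $a$ are parents of $R_0$ in both graphs. As in the proof of Lemma 1, we are in Case II and $a$ is linked to $C$. They are not adjacent in $G$, or $C$ would serve as $c'$. Hence $a=U$. The absence of D1 and acyclicity give $c\to C$ in $G$. Let $c=U$ be a fair bit. Force $R_0=0$ when $U=1$, and force $C=0$ when $c=1$.

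In all three constructions, $a$ is independent of $X$ under $P$, and $X$ is observed when $a=1$. Every marked node in $\mathrm{An}_H(a,X)$ is constant. The node $a$ is missing only if it is $U$, and then with probability $O(\delta)$. So the left side of (4) is $\lesssim\delta P(A_a)$ and the right side is $\gtrsim P(A_a)$, a contradiction.

These cases exhaust the possible leaks, and Theorem 1 is proved. □

## 6 Self-Masking and Model Sensitivity

**Corollary 1.** *Adding the edge $X\to R_X$ to an m-graph leaves its manifest model unchanged if and only if $X$ is sealed.*

*Proof.* Sufficiency is Theorem 2. Conversely, Theorem 1 makes $X$ tight, and similarity excludes a D4. □

The condition in Lemma 1 of Mohan & Pearl (2014), a parent $Z$ of $X$ that is not a parent of $R_X$, is the particular defect $(Z,R_X)$ of type D1.

**Corollary 2.** *Indistinguishability is decidable in polynomial time and does not depend on the state spaces. Two m-graphs are indistinguishable exactly when they are joined by a sequence of Markov equivalences and the operations of Theorems 2 and 3.*

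*Proof.* A defect has at most three nodes, so all defects can be listed in polynomial time. For each one, remove the partner steps that would mask one of its variables, and test reachability. The criterion does not mention state spaces. Section 4.3 constructs the required sequence. □

With complete data, distinguishable DAGs already have distinguishable induced subgraphs on at most three variables. No such bound holds under missingness.

**Corollary 3.** *For every $m\ge1$ there are distinguishable m-graphs on $m+2$ variables that become indistinguishable when any one variable is deleted together with its mechanism.*

*Proof.* Take variables $X_0,\dots,X_m,W$, and write $R_i=R_{X_i}$. For $i<j$, include $X_i\to X_j$, $R_i\to R_j$ and $X_j\to R_i$. Add $X_i\to R_{i+1}$ for $i<m$, and add $X_m\to R_W$. Compare this graph with the one that also contains $e_{X_0}$.

The routes from $X_0$ are the initial segments of $X_0,\dots,X_m$, and all their nonfinal variables are masked. For $i<m$, the only defects at $X_i$ are pairs $(X_s,R_l)$ with $s+2\le l\le i+1$, each of which contains a masked variable. Any defect at $X_m$ that avoids the masked variables contains $R_W$, and $(R_m,R_W)$ is one.

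So there is a leak. Deleting any variable other than $X_0$ makes $X_0$ sealed, and deleting $X_0$ makes the graphs equal. □

Nabi et al. (2020) showed that, under positivity, the joint law of the variables and mechanisms is nonparametrically recoverable exactly when there is no self-edge and no pair $X,R_X$ has a common child. Two such graphs differ at no variable. If they are indistinguishable, they are therefore Markov equivalent and recover the same law. Model sensitivity among indistinguishable graphs thus always involves a graph outside this class.

## 7 Conclusions

We have characterized statistical indistinguishability for Markovian m-graphs over finite variables. Incomplete data determine every adjacency and v-structure except those concerning a variable and its own mechanism. Two otherwise matching graphs can disagree about these without consequence for the data exactly when the variables concerned are tight in both. The criterion also settles when self-masking is detectable, and it shows that the evidence may lie arbitrarily far along a route from the variable in question.

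The theorem compares whole models: distinguishable graphs may still share many manifest distributions. It does not cover latent variables, proxies that act as causes, or infinite state spaces.
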